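# A one-sided proof of convergence for robust weighted expected residual minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the robust weighted expected residual minimization model of a stochastic vector variational inequality on a compact convex set, almost sure and exponential convergence of the sample average approximation were obtained in [Y. Zhao, Z. Y. Peng, Y. B. Zhao, J. Nonlinear Sci. Appl., **10** (2017), 5825–5833]. We give a short, self-contained proof of these results, based on the facts that the gap function is nonnegative and convex in the weight. The proof also weakens the assumptions. Almost sure convergence holds for continuous mappings with an integrable bound. Exponential convergence holds if, in addition, the gap functions of the individual mappings have a finite exponential moment at one optimal solution.

**Keywords:** Stochastic vector variational inequalities, expected residual minimization, sample average approximation, exponential convergence.

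**2010 MSC:** 90C33, 90C15.

## 1. Introduction

Vector variational inequalities go back to Giannessi [5] and are often studied through weighted scalarizations. When the data are random, one point rarely solves almost every realization. Expected residual minimization (ERM) addresses this by minimizing the mean of a gap function; see [2, 8] for the scalar case and [16] for the vector case. Following the treatment of uncertain weights in [6], Zhao, Peng and Zhao [15] proposed to minimize the largest expected gap over all weights.

The main results of [15], Theorems 3.4–3.6, concern the sample average approximation (SAA) of this model. Their proofs follow the standard route, which is to show that the sample objective converges uniformly. They use a projection formula for the gap function, a uniform law of large numbers [11], a Lipschitz estimate stated without proof, a uniform large deviation theorem [12], and stability results from [7]. We know of no other proof for this model.

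In this paper we avoid two-sided uniform convergence. Underestimation by the sample average must be controlled at every point, but since the gap function is nonnegative, this needs neither Lipschitz continuity nor exponential moments. Overestimation matters only at one optimal solution and, by convexity, only at the vertices of the weight simplex. One covering argument and one chain of inequalities then give all three theorems. The only probabilistic results used without proof are Markov's inequality, dominated convergence, the Borel–Cantelli lemma and the scalar strong law of large numbers. Example 3.9 shows that, under our weaker assumptions, the uniform exponential estimate used in [15] can be false.

The tools are classical. Covering by local infima is Wald's consistency argument [13], and Lemma 2.1 is Chernoff's bound [3]. Their combination is familiar in the large deviation theory of estimators; see, e.g., [1]. One-sided SAA estimates appear in Xu [14], under calmness conditions, and in Oliveira and Thompson [10], under Hölder continuity. The latter also bound the upper error of the optimal value at a single solution. The light lower tail of nonnegative sums is well known [9] and is applied to empirical minimizers in [17]. Our contribution is to reduce the theorems of [15] to these elementary facts and to remove the assumptions that become unnecessary.

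## 2. Preliminary

The norm $\|\cdot\|$ is Euclidean, $d(x,B):=\inf_{y\in B}\|x-y\|$, and $\mathbb D(A,B):=\sup_{x\in A}d(x,B)$. The unit simplex of $\mathbb R^m$ is denoted by $\Lambda$, and its vertices by $e_1,\dots,e_m$. Let $\xi^1,\xi^2,\dots$ be independent copies of a random vector $\xi$ with values in $\Xi$. For a function $\psi$ on $\Xi$, write

$$\mathbb E\psi:=\mathbb E[\psi(\xi)],\qquad \mathbb E_N\psi:=\frac1N\sum_{i=1}^N\psi(\xi^i).$$

Suprema and infima of continuous functions over subsets of a Euclidean space can be taken over countable dense subsets. All those appearing below are therefore measurable.

**Lemma 2.1.** *Let $\psi$ be integrable, with $\mathbb Ee^{t_0\psi}<\infty$ for some $t_0>0$. For each $\varepsilon>0$ there is $\beta>0$ such that*

$$\operatorname{Prob}\{\mathbb E_N\psi-\mathbb E\psi\ge\varepsilon\}\le e^{-N\beta},\qquad N\ge1.$$

*Proof.* Put $Z:=\psi-\mathbb E\psi-\varepsilon$. For $0<t\le t_0$, convexity of the exponential gives

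$$Z\le\frac{e^{tZ}-1}{t}\le\frac{e^{t_0Z}-1}{t_0}.$$

By dominated convergence, $(\mathbb Ee^{tZ}-1)/t\to-\varepsilon$ as $t\downarrow0$. Hence $\mathbb Ee^{tZ}=e^{-\beta}$ for some $t,\beta>0$. Markov's inequality and independence give $\operatorname{Prob}\{\mathbb E_NZ\ge0\}\le(\mathbb Ee^{tZ})^N=e^{-N\beta}$. □

The exponential moment condition is automatic when $\psi\le0$. This is the point of the next lemma.

**Lemma 2.2.** *Let $T$ be a nonempty compact subset of a Euclidean space. Let $h:T\times\Xi\to[0,\infty)$ be continuous in its first argument, measurable in its second, and bounded by an integrable function of $\xi$. For each $\varepsilon>0$ there are $C,\beta>0$ such that*

$$\operatorname{Prob}\Big\{\sup_{z\in T}\big(\mathbb Eh(z,\cdot)-\mathbb E_Nh(z,\cdot)\big)\ge\varepsilon\Big\}\le Ce^{-N\beta},\qquad N\ge1.$$

*Proof.* For a relatively open ball $B$ of $T$, put $g_B:=\inf_{z\in B}h(z,\cdot)$ and $G_B:=\sup_{z\in B}h(z,\cdot)$. As $B$ shrinks to its center, $\mathbb E[G_B-g_B]\to0$ by continuity and dominated convergence. So $T$ is covered by finitely many balls $B$ with $\mathbb E[G_B-g_B]\le\varepsilon/2$. For $z$ in such a ball,

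$$\mathbb Eh(z,\cdot)-\mathbb E_Nh(z,\cdot)\le\frac\varepsilon2+\mathbb Eg_B-\mathbb E_Ng_B.$$

The event in question thus forces $\mathbb Eg_B-\mathbb E_Ng_B\ge\varepsilon/2$ for one of these balls. Apply Lemma 2.1 to each $\psi=-g_B\le0$ and add the bounds. □

## 3. Convergence for the robust weighted expected residual minimization model

Let $S\subset\mathbb R^n$ be nonempty, convex and compact, with diameter $R$. Let $\alpha>0$ and $F_1,\dots,F_m:S\times\Xi\to\mathbb R^n$. The regularized gap function [4] associated with a weight $\lambda\in\Lambda$ is

$$\phi(x,\lambda,\xi):=\max_{y\in S}\Big\{(x-y)^T\sum_{j=1}^m\lambda_jF_j(x,\xi)-\frac\alpha2\|x-y\|^2\Big\}.\tag{3.1}$$

Set $f(x,\lambda):=\mathbb E\phi(x,\lambda,\cdot)$ and $f_N(x,\lambda):=\mathbb E_N\phi(x,\lambda,\cdot)$. The model of [15] and its SAA minimize, respectively,

$$\tau(x):=\max_{\lambda\in\Lambda}f(x,\lambda)\qquad\text{and}\qquad\tau_N(x):=\max_{\lambda\in\Lambda}f_N(x,\lambda)$$

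over $S$. Their optimal values are $\theta^*$ and $\theta_N$, and their solution sets are $S^*$ and $S_N^*$. We use two assumptions.

**(H1)** Each $F_j$ is continuous in $x$ and measurable in $\xi$, and $\sum_j\|F_j(x,\xi)\|\le\kappa(\xi)$ on $S\times\Xi$ for some integrable $\kappa$.

**(H2)** There are $x^*\in S^*$ and $t>0$ such that $\mathbb E[e^{t\phi(x^*,e_j,\xi)}]<\infty$ for $j=1,\dots,m$.

**Remark 3.1.** All three theorems of [15] assume

- (A1) for each $x\in S$, the bound in (H1) holds for almost every $\xi$, and $\mathbb E\kappa^2<\infty$;
- (A2) each $F_j$ is measurable in $\xi$ and Lipschitz in $x$, with a square integrable modulus $L(\xi)$.

These imply (H1) after one null set is discarded: apply (A1) on a countable dense subset of $S$ and use continuity. For the exponential rates, [15] further assumes that the following have finite moment generating functions near zero:

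- (i) $\phi(x,\lambda,\xi)$, for every $(x,\lambda)\in S\times\Lambda$;
- (ii) $\tilde\kappa:=\kappa\,(6+5L/\alpha+5\kappa/\alpha)$.

Condition (i) alone implies (H2). Thus Theorems 3.4–3.6 below apply under the hypotheses of the theorems with the same numbers in [15].

**Lemma 3.2.** *Under (H1), $\phi$ is continuous in $(x,\lambda)$, measurable in $\xi$ and convex in $\lambda$, and $0\le\phi\le R\kappa$.*

*Proof.* The expression in braces in (3.1) is continuous in $(x,\lambda,y)$, measurable in $\xi$ and affine in $\lambda$. Since $S$ is compact, the first three claims follow. The expression vanishes at $y=x$ and is at most $R\kappa(\xi)$ by the Cauchy–Schwarz inequality. □

By dominated convergence, $f$ is continuous. Hence $\tau$ and $\tau_N$ are continuous, and $S^*$ and $S_N^*$ are nonempty and compact. The event $\{\mathbb D(S_N^*,S^*)\ge\varepsilon\}$ is measurable, since it says that the minimum of $\tau_N$ on the compact set $\{x\in S:d(x,S^*)\ge\varepsilon\}$ equals $\theta_N$.

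Fix $x^*\in S^*$, taking the point in (H2) when that condition is assumed. Define

$$U_N:=\max_{S\times\Lambda}(f-f_N),\qquad V_N:=\max_{1\le j\le m}(f_N-f)(x^*,e_j),\qquad\Delta_N:=\max\{U_N,V_N\}.$$

For each $\varepsilon>0$, compactness and continuity provide $\delta>0$ such that

$$\tau(x)\ge\theta^*+2\delta\quad\text{for all }x\in S\text{ with }d(x,S^*)\ge\varepsilon.\tag{3.2}$$

**Lemma 3.3.** *Under (H1), $|\theta_N-\theta^*|\le\Delta_N$. If $\varepsilon,\delta$ satisfy (3.2), then $\mathbb D(S_N^*,S^*)\ge\varepsilon$ implies $\Delta_N\ge\delta$.*

*Proof.* Convexity in $\lambda$ gives $\tau_N(x^*)=\max_jf_N(x^*,e_j)\le\theta^*+V_N$. So, for every $x\in S_N^*$,

$$\theta^*-\Delta_N\le\tau(x)-\Delta_N\le\tau_N(x)=\theta_N\le\tau_N(x^*)\le\theta^*+\Delta_N.$$

This proves the first claim and shows that $\tau(x)\le\theta^*+2\Delta_N$. For the second claim, take $x\in S_N^*$ farthest from $S^*$ and use (3.2). □

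We begin with almost sure convergence.

**Theorem 3.4.** *Under (H1), $\theta_N\to\theta^*$ and $\mathbb D(S_N^*,S^*)\to0$ with probability one.*

*Proof.* By Lemma 3.2, Lemma 2.2 applies to $h=\phi$ on $T=S\times\Lambda$. The Borel–Cantelli lemma then gives $\limsup U_N\le0$ almost surely. The strong law, applied to the $m$ functions $\phi(x^*,e_j,\cdot)$, gives $V_N\to0$ almost surely. Thus $\Delta_N\to0$ almost surely, and Lemma 3.3 finishes the proof. □

The two exponential rates follow in the same way.

**Theorem 3.5.** *Under (H1) and (H2), for each $\varepsilon>0$ there are $C(\varepsilon),\beta(\varepsilon)>0$ such that, for all $N\ge1$,*

$$\operatorname{Prob}\{|\theta_N-\theta^*|\ge\varepsilon\}\le\operatorname{Prob}\{\Delta_N\ge\varepsilon\}\le C(\varepsilon)e^{-N\beta(\varepsilon)}.\tag{3.3}$$

*Proof.* The first inequality comes from Lemma 3.3. For the second, apply Lemma 2.2 to $U_N$ and Lemma 2.1 to each of the $m$ terms of $V_N$, and add the bounds. □

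**Theorem 3.6.** *Under (H1) and (H2), for each $\varepsilon>0$ there are $C_1(\varepsilon),\beta_1(\varepsilon)>0$ such that, for all $N\ge1$,*

$$\operatorname{Prob}\{\mathbb D(S_N^*,S^*)\ge\varepsilon\}\le C_1(\varepsilon)e^{-N\beta_1(\varepsilon)}.$$

*If, in addition, for some $K,p>0$,*

$$\tau(x)\ge\theta^*+K\,d(x,S^*)^p\quad\text{for all }x\in S,\tag{3.4}$$

*then one may take $C_1(\varepsilon)=C(\frac13K\varepsilon^p)$ and $\beta_1(\varepsilon)=\beta(\frac13K\varepsilon^p)$, for any $C,\beta$ satisfying (3.3).*

*Proof.* By Lemma 3.3 and (3.3), the constants $C(\delta)$ and $\beta(\delta)$ work for any $\delta$ satisfying (3.2). Under (3.4), $\delta=\frac13K\varepsilon^p$ is such a number. □

The proofs are now complete. The next two remarks match the constants of Theorem 3.6 with those in [15].

**Remark 3.7.** In [15], $C$ and $\beta$ are taken from the two-sided estimate

$$\operatorname{Prob}\Big\{\max_{S\times\Lambda}|f_N-f|\ge\varepsilon\Big\}\le C(\varepsilon)e^{-N\beta(\varepsilon)}.\tag{3.5}$$

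Since $\Delta_N\le\max|f_N-f|$, any such constants also satisfy (3.3), and hence serve in Theorem 3.6, for the same values of $N$.

Under condition (ii), our lemmas also prove (3.5). Indeed, $\tilde\kappa\ge6\kappa$, so $\kappa$ has a finite exponential moment. With $h:=R\kappa-\phi\in[0,R\kappa]$,

$$f_N-f=(\mathbb Eh-\mathbb E_Nh)+R(\mathbb E_N\kappa-\mathbb E\kappa).$$

Lemma 2.2 controls the first term uniformly, and Lemma 2.1 controls the second. The opposite deviation is $U_N$, which has already been bounded.

**Remark 3.8.** The growth condition (3.10) of [15] is called second order and yields the argument $\frac13K\varepsilon^2$. This is the case $p=2$ of Theorem 3.6. However, the condition is printed with $p=1$, apparently by a misprint.

The printed version is covered too. For $\varepsilon\le1$, the number $\delta=\frac13K\varepsilon^2$ still satisfies (3.2). For $\varepsilon>1$, choose $C$ and $\beta$ constant on $[K/3,\infty)$, which is allowed because the events in (3.3) and (3.5) shrink as $\varepsilon$ grows. Then use the bound for $\varepsilon=1$.

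Some such choice is necessary. Let $m=\alpha=1$, $S=[0,4]$ and $F_1(x,\xi)=\xi$, with $\xi$ uniform on $\{0,4\}$. Then $\tau(x)=2x-x^2/4\ge x$, so (3.4) holds with $K=p=1$. Since $|f_N-f|\le4$, arbitrary positive constants satisfy (3.5) at the argument $\frac13K4^2=16/3$. Yet $\operatorname{Prob}\{\mathbb D(S_N^*,S^*)\ge4\}=2^{-N}$.

Finally, we show that (3.5) can fail once (ii) is dropped, although Theorems 3.5 and 3.6 still apply.

**Example 3.9.** Let $m=\alpha=1$, $S=[-1,1]$ and $\operatorname{Prob}\{\xi=k\}=ck^{-8}$ for $k=1,2,\dots$, where $c\le1$ is the normalizing constant. We omit $\lambda$. Let $b_k$ be the tent function of height one supported on $[\frac1{k+1},\frac1k]$, with its peak at the midpoint $x_k$. Put $F_1(x,k):=kb_k(x)$.

Conditions (A1) and (A2) hold with $\kappa(k)=k$ and $L(k)=4k^3$. For each $x$, at most one $b_k(x)$ is nonzero, so $\phi(x,\cdot)$ is bounded and (i) holds.

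Taking $y=x_k-1$ in (3.1) gives $\phi(x_k,k)\ge k-\frac12$, while $f(x_k)\le2k\cdot ck^{-8}\le2$. Therefore, if $\xi^1=4N$,

$$f_N(x_{4N})-f(x_{4N})\ge\frac{4N-\frac12}{N}-2\ge1.$$

For $\varepsilon=1$, the probability in (3.5) is thus at least $c(4N)^{-8}$, which does not decay exponentially.
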